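# Constructing bases for semi-graphoid independency models in optimal worst-case size and near-optimal deterministic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-graphoid independency model is commonly stored through a basis, from which its other independencies can be derived. The construction algorithm of Lopatatzidis and van der Gaag returns all $d$ maximal triplets of the model, up to symmetry. For $n$ variables, $d$ can be of order $4^n/n$. Given $k$ starting triplets over $n\ge3$ variables, we construct a basis which is contained in theirs and has at most $\min\{k,\,d,\,n(n-1)2^{n-4}\}$ triplets. The construction takes $O(n^42^n+n^2k)$ steps on a random-access machine with words of $O(n)$ bits. We also prove two lower bounds. For every $n\geq3$, some model has no basis with fewer than $n(n-1)2^{n-4}$ triplets. Moreover, without any complexity-theoretic assumption, every deterministic algorithm for this machine which always returns a basis of at most $d$ triplets needs $2^n/n^{O(1)}$ steps in the worst case. The latter bound holds even for polynomially large starting sets with $d=1$, and even if any basis of at most $k-\sqrt k$ triplets is accepted for these sets.

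**Keywords:** Conditional independence; Semi-graphoid axioms; Basis construction; Dominant triplets; Lower bounds

## 1. Introduction

Efficient reasoning with a joint probability distribution depends on knowing the independencies among its variables. These independencies obey the semi-graphoid axioms, which go back to Dawid [5] and to Pearl and his co-researchers [15]. Since a model closed under the axioms is usually too large to list, it is stored through a *basis*: a subset of its statements, or *triplets*, from which the others follow.

Studený [17] proposed using the dominant triplets of a model as its basis, and gave an algorithm for finding them from a starting set. Baioletti et al. [2] refined this algorithm. Lopatatzidis and van der Gaag [10] improved it further, and proved that their final and intermediate bases are never larger than those of the earlier algorithm. They also observed that their final basis can be larger than the starting set. Van der Gaag et al. [18] later obtained experimental speed-ups from a lattice representation.

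A second line of research builds on elementary triplets, which Matúš [11] showed to determine a model. Peña [16] described how dominant triplets can be recognised from the elementary ones, and raised the question of how the two approaches compare in runtime. Bolt and van der Gaag [3] bounded the sizes of bases composed of elementary triplets, and introduced a compressed representation of such bases [19]. Matúš [12] showed that derivations can be exponentially long. To the best of our knowledge, this literature determines neither the best possible worst-case size of a basis nor the time needed for constructing a small one.

In this paper, we address both questions. Let a starting set have $k$ triplets over $n\ge 3$ variables, and let the basis of Lopatatzidis and van der Gaag have $d$ triplets. Runtimes refer to a random-access machine with words of $O(n)$ bits.

- We construct a subset of their basis which is itself a basis and has at most $\min\{k,\,d,\,n(n-1)2^{n-4}\}$ triplets, in $O(n^42^n+n^2k)$ steps. The bound $n(n-1)2^{n-4}$ is the exact worst case of the minimum basis size (Theorem 6). In comparison, $d$ can be of order $4^n/n$.
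- We construct their full basis in $O(n^32^n+n^2(k+d^2))$ steps, with every intermediate basis contained in the final one (Theorem 7). Their intermediate bases can have a size of order $3^n/\sqrt n$ when $d=1$.
- We prove unconditionally that every deterministic algorithm which always returns a basis of at most $d$ triplets needs $2^n/n^{O(1)}$ steps in the worst case (Theorem 11 and Corollary 12). The exponential term of our runtime is therefore optimal up to a polynomial factor.

Section 2 fixes our notation, and Section 3 recalls the two existing representations. Section 4 presents the algorithm, with examples. Section 5 proves the lower bound on the runtime, and Section 6 concludes.

## 2. Semi-graphoid independency models

Let $S$ be a set of $n\ge3$ variables. We denote unions by juxtaposition and do not distinguish a variable from its singleton set. A *triplet* $\theta=\langle A,B\mid C\rangle$ consists of disjoint sets $A,B,C\subseteq S$ with $A,B\neq\varnothing$. We identify $\langle A,B\mid C\rangle$ with its transpose $\langle B,A\mid C\rangle$, so that symmetry is built in and the two are counted once.

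**Definition 1.** A triplet set $M$ is a *semi-graphoid independency model*, or *model*, if it has the following properties:

- if $\langle A,BD\mid C\rangle\in M$ with $B\ne\varnothing$ and $B\cap D=\varnothing$, then $\langle A,B\mid C\rangle\in M$ (*decomposition*) and $\langle A,B\mid CD\rangle\in M$ (*weak union*);
- if $\langle A,B\mid C\rangle\in M$ and $\langle A,D\mid BC\rangle\in M$, then $\langle A,BD\mid C\rangle\in M$ (*contraction*).

**Definition 2.** The *closure* $\overline J$ of a triplet set $J$ is the smallest model containing $J$. The set $J$ is a *basis* for a model $M$ if $\overline J=M$.

Our algorithms run on the usual word random-access machine. It has finitely many registers and a memory of $2^w$ words of $w$ bits, which is initially zero apart from the input. Loads, stores, conditional jumps, and the standard arithmetic, shift and Boolean operations take one step each. An algorithm for $n$ variables uses a word length which is a fixed multiple of $n$, and a triplet is stored in three words.

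## 3. Representing semi-graphoid independency models

We use two known representations of a model, one by its strongest triplets and one by its weakest.

### 3.1. Maximal triplets

Let $\theta_i=\langle A_i,B_i\mid C_i\rangle$ and $X_i=A_iB_iC_i$, for $i=1,2$. The following partial order is due to Studený [17] and Baioletti et al. [2].

**Definition 3.** The triplet $\theta_1$ is *g-included* in $\theta_2$, written $\theta_1\sqsubseteq\theta_2$, if $A_1\subseteq A_2$, $B_1\subseteq B_2$ and $C_2\subseteq C_1\subseteq X_2$, possibly after transposing $\theta_1$. For a starting set $J$, we write $J_+$ for the set of maximal triplets of $\overline J$ in this order.

A triplet g-includes exactly those triplets which follow from it by decomposition and weak union. The set $J_+$ is the basis returned by the algorithm of Lopatatzidis and van der Gaag [10, Lemmas 7 and 14]. Throughout, $k=|J|$ and $d=|J_+|$.

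Contraction is captured by Studený's operator
$$gc(\theta_1,\theta_2)=\langle A_1\cap A_2,\ (B_2\setminus C_1)\cup(B_1\cap X_2)\mid C_1\cup(A_1\cap C_2)\rangle,$$
which is defined if $C_1\subseteq X_2$, $C_2\subseteq X_1$ and the first two components are non-empty. Let $GC(\theta_1,\theta_2)$ be the set of its at most eight values, over both orders and all transpositions of the arguments. The next lemma is from [17]; see also [6, Section 4].

**Lemma 1.** *Every model containing $\theta_1$ and $\theta_2$ contains $GC(\theta_1,\theta_2)$. Furthermore, let $D$ be a triplet set such that, for all $\theta_1,\theta_2\in D$, each triplet of $GC(\theta_1,\theta_2)$ is g-included in a member of $D$. Then the triplets which are g-included in members of $D$ form a model.*

The algorithms of [2,10,17] alternate between applying the operator to pairs of triplets and discarding g-included triplets.

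### 3.2. Elementary triplets

A triplet $\langle a,b\mid K\rangle$ with single variables $a,b$ is *elementary*. There are $\binom n2 2^{n-2}$ such triplets. We write $E(J)$ for the set of elementary triplets which are g-included in a member of $J$.

**Definition 4.** Two elementary triplets of the form $\langle a,b\mid K\rangle$ and $\langle a,c\mid Kb\rangle$ are *neighbours*. The *exchange rule* derives from them the triplets $\langle a,c\mid K\rangle$ and $\langle a,b\mid Kc\rangle$. A set of elementary triplets is *closed* if this rule adds nothing to it.

Every elementary triplet has $2(n-2)$ neighbours. The two neighbours in the definition contract to $\langle a,bc\mid K\rangle$, which g-includes both. The two conclusions of the exchange rule are again neighbours.

For a triplet $\langle a_1\dots a_p,\ b_1\dots b_q\mid C\rangle$ with its variables in any fixed order, the *grid* consists of the $pq$ triplets
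$$\langle a_i,b_j\mid Ca_1\dots a_{i-1}b_1\dots b_{j-1}\rangle .$$
The following properties are due to Matúš [11] and Peña [16, Lemmas 1–3].

**Lemma 2.** *For any triplet set $J$, the elementary triplets of $\overline J$ form the smallest closed set containing $E(J)$. A triplet belongs to a model if and only if its grid is contained in that model.*

## 4. Revisiting basis construction

The algorithms of [2,10,17] generate many triplets which they later discard. We instead tabulate the elementary triplets of the model first, and use the table to add only maximal triplets.

### 4.1. Saturating and pairing triplets

Our first lemma is an algorithmic form of Peña's test for dominant triplets [16, Lemma 4].

**Lemma 3.** *A table of the elementary triplets of $\overline J$ can be computed in $O(n^32^n+n^2k)$ steps. Given this table and $\theta\in\overline J$, a triplet $\operatorname{sat}(\theta)\in J_+$ with $\theta\sqsubseteq\operatorname{sat}(\theta)$ can be found in $O(n^2)$ steps.*

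**Proof.** By Lemma 2, the grids of the starting triplets jointly have closure $\overline J$. We mark their members and place them in a queue. For each triplet taken from the queue, we apply the exchange rule with each of its marked neighbours, and we mark and enqueue any new conclusions. Each triplet is processed at most once, in $O(n)$ steps. By Lemma 2, the result is the required table.

To find $\operatorname{sat}(\theta)$, we maintain a triplet $\langle A,B\mid C\rangle\in\overline J$, initially $\theta$, and inspect each variable $v\notin AB$ once. We replace the triplet by $\langle Av,B\mid C\setminus v\rangle$ if this is in $\overline J$, and otherwise by $\langle A,Bv\mid C\setminus v\rangle$ if that is in $\overline J$. The latter test is equivalent to testing $\langle A,v\mid C\setminus v\rangle$ if $v\in C$, and $\langle A,v\mid BC\rangle$ if $v\notin C$. It thus takes at most $n$ look-ups, and so does the former test.

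Suppose that the final triplet is strictly g-included in $\theta'=\langle A',B'\mid C'\rangle\in\overline J$, where $\theta'$ is oriented accordingly. One of the first two components must be strictly smaller than in $\theta'$, since otherwise the third components would agree as well. Say that $v\in B'$ is missing from the second component. As $v\notin A'$, this variable was inspected. At that moment we had $\langle A,Bv\mid C\setminus v\rangle\sqsubseteq\theta'$, so $v$ was added to one of the first two components. This is a contradiction. □

The next lemma lets us account for elementary triplets two at a time.

**Lemma 4.** *The elementary triplets over $S$ can be partitioned into $n(n-1)2^{n-4}$ pairs of neighbours, in $O(n^22^n)$ steps.*

**Proof.** Number the variables $1,\dots,n$, and group the sets $\{i,j\}$ with $i<j$ by the value of $\min\{i,n-2\}$. Every group has at least three members, any two of which share exactly one variable. Let $\pi$ permute each group cyclically. For $\tau=\langle a,b\mid K\rangle$, written so that $\pi(\{a,b\})=\{a,c\}$, define
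$$\mu(\tau)=\begin{cases}\langle a,c\mid Kb\rangle&\text{if }c\notin K,\\ \langle a,c\mid K\setminus c\rangle&\text{if }c\in K.\end{cases}$$
Then $\mu(\tau)$ is a neighbour of $\tau$. The map $\mu$ sends the triplets on $\{a,b\}$ bijectively to those on $\{a,c\}$, and hence permutes the elementary triplets. It also changes the parity of $|K|$. The pairs $\{\tau,\mu(\tau)\}$ with $|K|$ even therefore form the required partition. □

For our lower bounds, we need to recognise triplets which no basis can omit.

**Lemma 5.** *If an elementary triplet $\tau$ of a model $M$ has no neighbour in $M$, then $\tau$ belongs to every basis for $M$.*

**Proof.** Let $\tau=\langle a,b\mid K\rangle$ be g-included in a non-elementary triplet $\langle A,B\mid C\rangle$, say with $a\in A$ and with distinct $b,c\in B$. This triplet also g-includes a neighbour of $\tau$, namely $\langle a,c\mid Kb\rangle$ if $c\notin K$, and $\langle a,c\mid K\setminus c\rangle$ otherwise. It therefore does not belong to $M$. It follows that $\tau\notin E(M\setminus\{\tau\})$.

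The conclusions of the exchange rule are neighbours, so $\tau$ is not a conclusion from premises in $M$. The other elementary triplets of $M$ thus form a closed set. By Lemma 2, $\tau$ is not in the closure of $M\setminus\{\tau\}$. □

### 4.2. The algorithm for basis construction

Our algorithm is shown in Fig. 1. It builds one basis by saturating the starting triplets, and another by covering the elementary triplets pair by pair.

```
Input:  a starting set J over n ≥ 3 variables
Output: a basis for the closure of J, contained in J+

1: function Saturated-Basis-Construction(J)
2:    E  ← the elementary triplets of the closure of J
3:    Js ← { sat(θ) | θ ∈ J }
4:    Jc ← ∅
5:    for each pair P of the partition from Lemma 4 do
6:       if P ⊆ E then add sat(contraction of P) to Jc
7:       else if P ∩ E = {τ} then add sat(τ) to Jc
8:    return the smaller of Js and Jc
9: end function
```
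**Fig. 1.** Basis construction by saturation.

**Theorem 6.** *Let $J$ be a set of $k$ triplets over $n\ge3$ variables, and let $d=|J_+|$.*

1. *In $O(n^42^n+n^2k)$ steps, the algorithm of Fig. 1 returns a basis for $\overline J$ which is contained in $J_+$ and has at most*
$$\min\{k,\ d,\ n(n-1)2^{n-4}\}$$
*triplets.*
2. *The set $J_c$ is a basis with at most $\min\{d,\,n(n-1)2^{n-4}\}$ triplets. From $J_c$ alone, membership of $\overline J$ can be decided in $O(n^2(1+|J_c|))$ steps.*
3. *For every $n\ge3$, some model over $n$ variables has no basis with fewer than $n(n-1)2^{n-4}$ triplets.*

**Proof.** By Lemma 3, both $J_s$ and $J_c$ are subsets of $J_+$. Each starting triplet is g-included in a member of $J_s$, so $J_s$ is a basis, and $|J_s|\le k$.

Each elementary triplet of $\overline J$ is g-included in a member of $J_c$. By Lemma 2, $J_c$ is therefore a basis, and a triplet belongs to $\overline J$ exactly if each member of its grid is g-included in a member of $J_c$. Lemma 4 gives $|J_c|\le n(n-1)2^{n-4}$.

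After computing the table, the algorithm performs $O(k+n^22^n)$ saturations. Duplicates are removed with a trie, in $O(n)$ steps per triplet. This proves the first two properties.

For the third, take all elementary triplets with a conditioning set of even size. There are $n(n-1)2^{n-4}$ of them, and no two are neighbours. They thus form a closed set, and are precisely the elementary triplets of their closure. By Lemma 5, every basis for this closure contains them all. □

Saturation also serves to construct the full set $J_+$, and from it a basis of minimum size.

**Theorem 7.** *The set $J_+$ can be constructed in $O(n^32^n+n^2(k+d^2))$ steps, in such a way that every intermediate basis is a subset of $J_+$. If the minimum size of a basis for $\overline J$ is $m$, then a basis of this size can be constructed in $O(n^32^n+n^2k)+n^22^{O(m4^m)}$ steps.*

**Proof.** Compute the table and put $D=J_s$. For each pair $\theta_1,\theta_2\in D$ not treated before, add $\operatorname{sat}(\theta)$ to $D$ for all $\theta\in GC(\theta_1,\theta_2)$. We have $D\subseteq J_+$ throughout, so $O(d^2)$ pairs are treated, in $O(n^2)$ steps each. Upon termination, Lemma 1 shows that the triplets g-included in members of $D$ form a model. This model contains $J$ and hence equals $\overline J$. We conclude that $D=J_+$.

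Any $j$ triplets divide the variables into at most $4^j$ classes, according to the component, if any, in which a variable occurs in each triplet. Repeated application of $GC$ yields only triplets whose components are unions of classes, and there are at most $4^{4^j}$ of these. By Lemma 1, the triplets so generated include all maximal triplets of the closure.

It follows that $d\le4^{4^m}$, and that for any $j\le m$ members of $J_+$ we can test in $n2^{O(4^m)}$ steps whether they form a basis. Saturating a minimum basis gives a minimum basis within $J_+$. It therefore suffices to test the subsets of $J_+$ in order of increasing size, which takes $2^{O(m4^m)}$ tests. □

### 4.3. Examples

The following examples compare our results with those of Lopatatzidis and van der Gaag.

**Example 1.** In [10, Example 3], the starting set is
$$\langle5,6\mid\varnothing\rangle,\quad\langle23,14\mid5\rangle,\quad\langle12,34\mid5\rangle,\quad\langle3,14\mid25\rangle .$$
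The Studený–Baioletti algorithm returns eleven triplets, counting transposes separately, and the algorithm of [10] returns eight. The first three starting triplets are maximal, and the fourth saturates to the second. Hence $|J_s|=3$. □

**Example 2.** Let $n=4r$. The triplets with $|C|\ge r$ and $|ABC|\le3r$ form a model, and we let $J$ consist of its elementary triplets. A triplet of this model is maximal exactly if both inequalities are tight, so
$$d=\frac{n!}{r!\,r!\,(2r)!}\,\bigl(2^{2r-1}-1\bigr)=\Theta(4^n/n).$$
Our algorithm thus gains an exponential factor, in size and in time, over any algorithm which lists $J_+$. For $n=20$ we have $d>2.3\cdot10^{10}$, whereas our basis has fewer than $2.5\cdot10^7$ triplets. □

**Example 3.** Let $n=3\cdot2^t+1$, fix a variable $a$, and let $J$ consist of all elementary triplets $\langle a,b\mid K\rangle$. After $i\le t$ iterations, the intermediate basis of [10] consists of all triplets $\langle a,B\mid C\rangle$ with $|B|=2^i$. Indeed, an iteration at most doubles $|B|$, and each triplet of the doubled size is the contraction of two current ones. After $t$ iterations this basis has $\binom{n-1}{2^t}2^{n-1-2^t}=\Theta(3^n/\sqrt n)$ members. In our algorithm, every saturation returns the only maximal triplet $\langle a,S\setminus a\mid\varnothing\rangle$. □

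## 5. A lower bound on the runtime of basis construction

Our algorithm spends at least $2^n$ steps even if both its input and its output are small. We now show that, up to a polynomial factor, this is unavoidable in the worst case. We encode a computation of $2^n/n^{O(1)}$ steps in a polynomially large starting set over $n$ variables, in three stages, and then diagonalise.

The diagonal argument follows Cook and Reckhow [4]. Adachi et al. [1] used such arguments to obtain lower bounds for concrete problems. To obtain the base $2$, each stage of our encoding may add only $O(\log n)$ variables.

### 5.1. From computations to set programs

Our first stage describes a computation by monotone rules on sets of bit strings.

**Definition 5.** A *set program* of dimension $s$ has finitely many unknown subsets of $\{0,1\}^s$, one of which is its *output*, and finitely many rules of the forms
$$P\supseteq\{x\mid x_i=\varepsilon\},\qquad P\supseteq Q\cap R,\qquad P\supseteq\exists_iQ .$$
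Here $\varepsilon\in\{0,1\}$, and $\exists_iQ$ consists of the strings which agree with a member of $Q$ outside position $i$. The program *accepts* if its output is non-empty in the least solution of the rules.

Unions are expressed by several rules with the same left-hand side.

We fix a standard coding of machine programs by bit strings. It allows padding, so that every program has a code of every sufficiently large length. For $u\in\{0,1\}^n$, the *run of $u$* is the computation of the program coded by $u$, with word length $n^2$, started with $u$ and $n$ in its registers.

The proof of the next lemma adapts the simulation of random-access machines by cyclic circuits of Heath, Kolesnikov and Ostrovsky [8] and Heath [7]. From their work we take the use of single-use memory together with a permutation network which serves requests as they arrive. Tree-shaped memory [14] and the routing argument [9] are classical. We give a full proof because we need a description of polynomial size in dimension exactly $s$.

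**Lemma 8.** *Given $u\in\{0,1\}^n$ and $2\le s\le n$, a set program of dimension $s$ with the following properties can be constructed in time polynomial in $n$. It accepts if the run of $u$ rejects within $(2^{s-1}-1)/(2n^2)$ steps, and it does not accept if this run never rejects.*

**Proof.** Put $L=2^{s-1}$, and identify strings of length $s$ with the integers below $2^s$.

*Step 1: reading each record at most once.* Place the memory words at the leaves of a complete binary tree of depth $n^2$. A walker executes each machine step by travelling from the root to the addressed leaf and back, in $2n^2$ moves. It uses the first leaf if no word is addressed or the machine has halted.

Let $v_t$ be the walker's node at time $t<L$. The *record* $q_t$ lists:

- the time $t$, the node $v_t$ and the direction of travel;
- the registers and the program counter;
- the updated word at $v_t$, if $v_t$ is a leaf;
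- for each node adjacent to $v_t$, the time of its last visit, if any.

For $t\le L-2$, let $r_t$ be the last time before $t$ at which $v_{t+1}$ was visited, and put $r_t=L+t$ if there is no such time. For $r\ge L$, let $q_r$ be the all-zero string.

The record $q_t$ determines $v_{t+1}$ and $r_t$. Moreover, $q_t$ and $q_{r_t}$ determine $q_{t+1}$. To see this, note that since its last visit to $v_{t+1}$, or since the start if there was none, the walker has stayed in the component of $v_t$ in the tree with $v_{t+1}$ removed. The word at $v_{t+1}$ and the visiting times of its adjacent nodes other than $v_t$ have therefore not changed. Circuits computing $r_t$ and $q_{t+1}$ can be constructed from $u$ in polynomial time.

The addresses $r_t$ are pairwise distinct. If $r_t\ge L$, then $t=r_t-L$. Otherwise, $t+1$ is the time of the first return to $v_{r_t}$ after time $r_t$.

*Step 2: fetching records by local moves.* An *array* has one initially empty cell for each address $x\in\{0,1\}^s$. Its cells hold strings of a fixed polynomial length. An *instruction* names at most two source arrays, a target array, a circuit, and a map $\sigma$ which is the identity, the flip of one bit, or $x\mapsto x+1 \bmod 2^s$. Whenever all source cells at an address $x$ are filled, the circuit reads $x$ and their contents. It then either declines or writes a string to the target cell at $\sigma(x)$. Cells are never erased.

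We describe polynomially many instructions which fill a *record array* with $q_r$ at each address $r$, and which never write two different strings to one cell. Instructions without sources supply $q_0$ and the records $q_r$ with $r\geq L$.

From $q_t$, with $t\le L-2$, a *request* is created which carries $r_t$ and keeps a log of its route. It passes through request arrays numbered $0,\dots,s$, and occupies address $p_j(t)$ in array $j$. The $j$ leading bits of $p_j(t)$ are those of $r_t$. Its remaining bits count the times $t'<t$ for which $r_{t'}$ has these same leading bits. As the $r_t$ are distinct, this count is below $2^{s-j}$. We thus have
$$p_0(t)=t,\qquad p_s(t)=r_t,$$
and each $p_j$ is injective. In each *block* of addresses with the same $j$ leading bits, the requests occupy an initial segment in order of time.

To move requests from array $j$ to array $j+1$, we use an array of counters. The first cell of each block receives $(0,0)$. From the request and the counter at an address $x$ which is not the last of its block, we write to $x+1$ the counter with one entry increased, as selected by the $(j+1)$st bit of the requested address. The counter at $p_j(t)$ then gives the numbers of earlier requests in the block for which this bit is $0$ and $1$, respectively. Together with request $t$, it determines $p_{j+1}(t)$.

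The request now enters one of two *lanes*, according to the $(j+1)$st bit of $r_t$. A lane consists of arrays numbered $i=0,\dots,s$. In the $i$th of these, the address of the request agrees with $p_{j+1}(t)$ in the $i$ least significant bits, and with $p_j(t)$ in the others. Each move thus keeps the address or flips one specified bit.

Suppose that requests $t<t'$ meet in the $i$th array of a lane. Then $r_t$ and $r_{t'}$ share their $j+1$ leading bits, and $p_j(t)$ and $p_j(t')$ agree outside the $i$ least significant bits. Hence
$$0<p_{j+1}(t')-p_{j+1}(t)\le p_j(t')-p_j(t)<2^i .$$
This is impossible, since $p_{j+1}(t)$ and $p_{j+1}(t')$ agree in their $i$ least significant bits. The lanes are therefore free of collisions. Both feed request array $j+1$, where $p_{j+1}$ is injective.

In request array $s$, request $t$ has address $r_t$ and is combined with the record $q_{r_t}$ into an *answer*. The answer retraces the logged route through a second copy of the arrays, again without collisions. At address $t$ it is combined with $q_t$, and $q_{t+1}$ is written to address $t+1$ of the record array.

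By induction on the writes, only the strings just described are ever written. By induction on $t$, they are all written eventually: request $t$ needs only counters produced by earlier requests, and $r_t<t$ or $r_t\ge L$. A last instruction writes to an output array whenever a record $q_t$ with $t<L$ shows that the machine has rejected.

*Step 3: expressing instructions by rules.* For each array, bit position and value $\varepsilon$, we take an unknown for the set of addresses whose cell is filled and has value $\varepsilon$ in that position. Likewise, each wire of a circuit gets two unknowns, for the addresses at which it carries $0$ and $1$. Address bits are given by rules of the first form, and gates become unions and intersections. The outputs of a circuit are intersected with the set of addresses at which its sources are filled and it does not decline.

It remains to apply $\sigma$. The image of a set $Q$ under the flip of bit $i$ is
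$$\bigcup_{\varepsilon\in\{0,1\}}\Bigl(\exists_i\bigl(Q\cap\{x\mid x_i=\varepsilon\}\bigr)\cap\{x\mid x_i=1-\varepsilon\}\Bigr).$$
The map $x\mapsto x+1$ is a fixed sequence of flips on each of the $s+1$ classes of addresses with a given number of trailing ones.

The resulting rules reproduce every write. Conversely, the final contents of the arrays, with the values they induce for the auxiliary unknowns, satisfy all rules. They therefore constitute the least solution. As output we take the set of filled cells of the output array. □

### 5.2. From set programs to networks

Our second stage replaces the operations of a set program by a one-dimensional analogue of the exchange rule.

An *edge* over a finite set $V$ is a pair $(K,Kv)$ with $K\subseteq V$ and $v\in V\setminus K$. Its *direction* is $v$. The edges $(K,Kv)$ and $(Kv,Kvv')$ are *consecutive*, and $(K,Kv')$, $(Kv',Kvv')$ is the *opposite* pair. An edge set is *closed* if with each consecutive pair it contains the opposite pair. We write $\operatorname{cl}(G)$ for the smallest closed superset of $G$. For $C\subsetneq X\subseteq V$, the *interval* $[C,X]$ is the closed set of all edges $(K,Kv)$ with $C\subseteq K$ and $Kv\subseteq X$. A single edge is regarded as an interval.

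Intersections of closed sets are closed. The union of two closed sets is closed if no consecutive pair has an edge in each. We further have that

$$\text{a closed set containing }[C,D]\text{ and }[D,X]\text{ contains }[C,X].\tag{1}$$

Indeed, such a set contains an increasing path from $C$ to $X$, and all other such paths arise from it by swapping adjacent steps.

**Definition 6.** A *network* over $V$ is a directed graph without loops or parallel arcs, with an *input* node and an *output* node, in which each arc is labelled by an interval. A *solution* assigns a closed edge set $G_i$ to each node $i$, such that the input node receives $[\varnothing,V]$ and $G_j\supseteq G_i\cap I$ for each arc $i\to j$ labelled $I$. The *value* of the network is the set assigned to its output node by the least solution.

**Lemma 9.** *From a set program of dimension $s$, a network over a set $V$ of $s+2$ elements can be constructed in polynomial time. Its value is $[\varnothing,V]$ if the program accepts, and $\varnothing$ otherwise.*

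**Proof.** Let $V=\{1,\dots,s,y,y'\}$. With fresh nodes, a network can intersect a closed set with an interval, and can form the closure of a union. It can also delete all edges of direction $v$ from a closed set $G$. To this end it unites $G\cap[\varnothing,V\setminus v]$ and $G\cap[v,V]$, which have no endpoint in common.

With $O(s)$ nodes, it can thus intersect $G$ with any *bundle*, by which we mean the set of all edges of one direction within an interval. Intervals and bundles themselves are obtained from the input node.

Identify $x\in\{0,1\}^s$ with a subset of $\{1,\dots,s\}$, and put
$$\alpha_x=(x,xy),\quad\beta_x=(xy,xyy'),\quad\gamma_x=(x,xy'),\quad\delta_x=(xy',xyy').$$
Write $\alpha(P)=\{\alpha_x\mid x\in P\}$ and $\alpha=\alpha(\{0,1\}^s)$, and similarly for the other letters. The sets $\alpha,\beta,\gamma,\delta$ and $\alpha(\{x\mid x_i=\varepsilon\})$ are bundles. So is the set $D_i$ of all edges of direction $i$. We have
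$$\begin{aligned}
\gamma(Q)&=\operatorname{cl}(\alpha(Q)\cup\beta)\cap\gamma, &\qquad \delta(R)&=\operatorname{cl}(\alpha(R)\cup\beta)\cap\delta,\\
\alpha(Q\cap R)&=\operatorname{cl}(\gamma(Q)\cup\delta(R))\cap\alpha, &\qquad \alpha(\exists_iQ)&=\operatorname{cl}(\alpha(Q)\cup D_i)\cap\alpha .
\end{aligned}$$
Each of these closures involves just two directions. It can therefore be computed separately in the disjoint squares spanned by those directions, where the identities are immediate.

Take one node for each unknown. For each rule, add an acyclic sub-network which evaluates its right-hand side as above and feeds the node of its left-hand side. Unions of sets of the form $\alpha(P)$ are closed. By induction on the applications of rules, every solution of the network therefore contains $\alpha(P)$ at the node of $P$, where $P$ has its least value. These sets also extend to a solution, so they are the sets of the least solution.

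By applying $\exists_1,\dots,\exists_s$, we may assume that the output $P$ of the program is $\{0,1\}^s$ if it accepts and $\varnothing$ otherwise. By (1), the set $G=\operatorname{cl}(\alpha(P)\cup[y,V])$ is then $[\varnothing,V]$ or $[y,V]$, respectively. We let the output node compute
$$\operatorname{cl}\bigl((G\cap[\varnothing,V\setminus y])\cup(G\cap[V\setminus y,V])\bigr),$$
which is $[\varnothing,V]$ in the first case and $\varnothing$ in the second. □

### 5.3. From networks to starting sets

Our third stage uses the familiar view of elementary triplets as squares of a cube [13]. Let $Y$ and $Z$ be disjoint sets of variables. For intervals $[C,X]$ over $Y$ and $[C',X']$ over $Z$, we write
$$[C,X]\times[C',X']=\langle X\setminus C,\ X'\setminus C'\mid CC'\rangle .$$
The elementary triplets g-included in $I\times I'$ are the products $e\times f$ of edges $e\in I$ and $f\in I'$.

For a set $E$ of such elementary triplets, the *row* of $e$ is $\{f\mid e\times f\in E\}$, and the *column* of $f$ is $\{e\mid e\times f\in E\}$. Two products of edges are neighbours exactly if they share one factor and their other factors are consecutive. The exchange rule replaces these consecutive factors by the opposite pair. Hence

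$$E\text{ is closed if and only if all its rows and columns are closed.}\tag{2}$$

The following lemma turns the value of a network into a large gap in basis size.

**Lemma 10.** *Consider a network over $V\neq\varnothing$ with at most $2^\lambda$ nodes, where $\lambda\ge6$. In time polynomial in $|V|$ and $2^\lambda$, a starting set $J$ over $|V|+14\lambda+2$ variables can be constructed, with $2^{6\lambda}\le k\le2^{6\lambda+1}$, such that:*

- *if the value of the network is $[\varnothing,V]$, then $J_+$ consists of a single triplet;*
- *if its value is $\varnothing$, then every basis for $\overline J$ has more than $k-\sqrt k$ triplets.*

**Proof.** Put $h=7\lambda$ and $F=[\varnothing,V]$. With fresh variables, let
$$Y=Va,\qquad Z_0=\{z_p^0,z_p^1\mid1\le p\le h\},\qquad Z=Z_0b .$$
For $x\in\{0,1\}^h$, put $K_x=\{z_p^{x_p}\mid 1\le p\le h\}$. For $K\subseteq Z_0$, the edge $\rho(K)=(K,Kb)$ is the *rung* at $K$.

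*Laying out the network.* After adding isolated nodes, we may identify the nodes with the strings of length $\lambda$. A *site* is a string $(\varepsilon,i,j)$, with $\varepsilon\in\{0,1\}$ and nodes $i,j$, padded with zeros to length $h$. The site $(0,i,j)$ is *owned* by $i$, and $(1,i,j)$ is owned by $j$.

Two sites which differ in one bit form a *link* if they have the same owner, or if they are $(0,i,j)$ and $(1,i,j)$ for an arc $i\to j$. The sites of a node $i$ are connected by links, since they form two subcubes joined at $(0,i,i)$ and $(1,i,i)$.

We define a graph $H$. Its vertices are the sets $K_x$ for sites $x$, and the sets $K_xK_{x'}$ for links $\{x,x'\}$. These have $h$ and $h+1$ elements, respectively, and different links give different sets. Each link contributes the edges $(K_x,K_xK_{x'})$ and $(K_{x'},K_xK_{x'})$. The vertex $K_x$ has the owner of $x$. The vertex of a link is owned by the common owner of its sites, or by $j$ if the link stems from an arc $i\to j$.

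Each arc $i\to j$ now corresponds to one edge $(K,K')$ of $H$, with $K$ owned by $i$ and $K'$ by $j$. All other edges are *internal*, that is, their ends have the same owner. The internal edges connect all vertices of any one owner.

An edge $(K,K')$ of $H$ gives a *lower rail* $(K,K')$ and an *upper rail* $(Kb,K'b)$. The *ladder* consists of all rails and of the rungs at the vertices of $H$. Every rail leads from $h$ to $h+1$ variables of $Z_0$. The only consecutive pairs in the ladder are therefore

$$\rho(K),\ (Kb,K'b)\qquad\text{and}\qquad(K,K'),\ \rho(K')\tag{3}$$

for the edges $(K,K')$ of $H$. The two pairs in (3) are opposite to each other.

*The starting set.* Let $o$ be the output node, and let $K_1,K_2$ be the vertices of its sites $(0,o,0^\lambda)$ and $(0,o,1^\lambda)$. Put
$$I_1=[\varnothing,a],\qquad I_2=[a,Y],\qquad e^*=(V,Y).$$
The edge sets $F$, $I_1$, $I_2$ and $\{e^*\}$ are pairwise disjoint. The set $J$ consists of:

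- (J1) $F\times\rho(K)$, for one vertex $K$ owned by the input node;
- (J2) $F\times f$ for both rails $f$ of each internal edge, and $I\times f$ for the upper rail $f$ of the edge of each arc labelled $I$;
- (J3) $I_\ell\times[\varnothing,K_\ell]$, $\ I_\ell\times[K_\ell b,Z]$ and $e^*\times\rho(K_\ell)$, for $\ell=1,2$;
- (J4) $e^*\times\rho(K_x)$, for $2^{6\lambda}$ strings $x\in\{0,1\}^h$ which are not sites.

There are at most $(2\lambda+1)4^\lambda$ links. Hence (J1)–(J3) contribute at most $(8\lambda+4)4^\lambda+7\le2^{3\lambda}$ triplets. The stated bounds on $k$ follow, and (J4) contributes more than $k-\sqrt k$ triplets.

Every starting triplet is g-included in $\theta^*=\langle Y,Z\mid\varnothing\rangle$. Since $GC(\theta^*,\theta^*)=\{\theta^*\}$, Lemma 1 shows that the same holds for every triplet of $\overline J$.

*The network has value $F$.* Let $E$ be the set of elementary triplets of $\overline J$. For a vertex $K$ of $H$, let $G(K)$ be the intersection of $F$ with the column of $\rho(K)$. This set is closed by (2).

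By (J2), (2) and (3), we have $G(K)=G(K')$ for each internal edge $(K,K')$, and $G(K')\supseteq G(K)\cap I$ for the edge of an arc labelled $I$. Together with (J1), this shows that the sets $G(K)$ define a solution of the network. Consequently $G(K_1)=G(K_2)=F$.

The column of $\rho(K_\ell)$ thus contains $F$ and $e^*$, and equals $[\varnothing,Y]$ by (1). For $e\in I_\ell$, the row of $e$ then contains $[\varnothing,K_\ell]$, $\rho(K_\ell)$ and $[K_\ell b,Z]$, and so equals $[\varnothing,Z]$. Every column therefore contains $I_1$ and $I_2$, and equals $[\varnothing,Y]$. By Lemma 2 we have $\theta^*\in\overline J$, and hence $J_+=\{\theta^*\}$.

*The network has value $\varnothing$.* Let $(G_i)$ be its least solution. We first define a set $E_0$ of elementary triplets by its columns:

- the rung at a vertex owned by $i$ has column $G_i$;
- both rails of an internal edge have column $F$;
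- for an arc $i\to j$ labelled $I$, the upper rail has column $I$ and the lower rail has column $G_i\cap I$;
- all other columns are empty.

These columns are closed subsets of $F$. For each edge of $H$, the columns of the first pair in (3) have the same intersection as those of the second pair. For an internal edge owned by $i$, this intersection is $G_i$. For an arc it is $G_i\cap I$, because $G_i\cap I\subseteq G_j$. The rows of $E_0$ are therefore closed as well.

Next, consider the closed sets
$$\Lambda_\ell=[\varnothing,K_\ell]\cup[K_\ell b,Z]\quad(\ell=1,2),\qquad\Lambda=\Lambda_1\cap\Lambda_2=[\varnothing,K_1\cap K_2]\cup[K_1K_2b,Z].$$
Let $R$ be the set of rungs occurring in (J3) and (J4). Each endpoint of an edge of $\Lambda$ has at most $h-\lambda$ or at least $h+\lambda$ variables from $Z_0$. Hence $\Lambda$ has no endpoint in common with the ladder or with $R$. We put
$$E^*=E_0\ \cup\ \bigcup_{\ell=1,2}\{e\times f\mid e\in I_\ell,\ f\in\Lambda_\ell\}\ \cup\ \{e\times f\mid e\in[\varnothing,Y],\ f\in\Lambda\}\ \cup\ \{e^*\times f\mid f\in R\}.$$

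In $E^*$, the row of an edge $e$ is:

- its row in $E_0$ together with $\Lambda$, if $e\in F$;
- $\Lambda_\ell$, if $e\in I_\ell$;
- $R\cup\Lambda$, if $e=e^*$;
- $\Lambda$, otherwise.

All these rows are closed.

We turn to the columns. The column of $f\in\Lambda$ is $[\varnothing,Y]$. The column of $f\in R$ is $\{e^*\}$, because $G_o=\varnothing$, the rungs of (J4) lie outside the ladder, and $\Lambda_\ell$ contains no rung. Any other column is a closed subset of $F$, together with at most one of $I_1$ and $I_2$. The interval $I_2$ has no endpoint in common with $F$. The single edge $(\varnothing,a)$ of $I_1$ is not consecutive with any edge of $F$, since no such edge ends in $\varnothing$ or starts in $a$. All columns are thus closed.

By (2), the set $E^*$ is closed. It contains $E(J)$, and hence all elementary triplets of $\overline J$. A triplet of (J4) lies in the column $\{e^*\}$ and the row $R\cup\Lambda$, so it has no neighbour in $E^*$. By Lemma 5, all triplets of (J4) belong to every basis for $\overline J$. □

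### 5.4. The lower bound

We now combine the three stages.

**Theorem 11.** *There is a constant $c$ with the following property. Let $\mathcal A$ be a deterministic algorithm, for the machine of Section 2, which returns a basis for $\overline J$ for every starting set $J$. Then, for every sufficiently large $n$, there is a starting set over $n$ variables with $n\le k\le n^c$ and $d=1$ on which $\mathcal A$ takes more than $2^n/n^c$ steps or returns more than $k-\sqrt k$ triplets.*

**Proof.** There is a constant $c_1\ge1$ such that, for large $n$, all $u\in\{0,1\}^n$ and all $2\le s\le n$, Lemmas 8 and 9 give a network with at most $n^{c_1}$ nodes. Put
$$\lambda=\lceil c_1\log_2n\rceil,\qquad s=n-14\lambda-4,\qquad T=\frac{2^{s-1}-1}{2n^2}.$$
Lemma 10 then gives, in time polynomial in $n$, a starting set $J_u$ over exactly $n$ variables. Its size $k$ is at least $n$ and is polynomially bounded. If the run of $u$ rejects within $T$ steps, then $J_u$ has $d=1$. If the run never rejects, then every basis for $\overline{J_u}$ has more than $k-\sqrt k$ triplets.

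Choose an integer $c$ such that $k\le n^c$ and $T\ge2^n/n^{c-1}$ for all large $n$. This choice does not depend on $\mathcal A$.

Consider the following program. On input $u$ and $n$, it constructs $J_u$ and simulates $\mathcal A$ on this set for $\lfloor 2^n/n^c\rfloor$ steps. It accepts if $\mathcal A$ has by then returned at most $k-\sqrt k$ triplets, and rejects otherwise. For large $n$, words of length $n^2$ suffice to simulate each step of $\mathcal A$ in a constant number of steps. The program thus halts within $n^{O(1)}+O(2^n/n^c)\le T$ steps.

For sufficiently large $n$, let $u$ be a code of length $n$ for this very program. Suppose that the run of $u$ accepts. Then it never rejects, so every basis for $\overline{J_u}$ has more than $k-\sqrt k$ triplets. Yet acceptance means that $\mathcal A$ has returned a basis with at most that many, which is a contradiction.

The run of $u$ therefore rejects, within $T$ steps. It follows that $J_u$ has $d=1$, and that $\mathcal A$ has not returned a basis of at most $k-\sqrt k$ triplets within $2^n/n^c$ steps. □

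The theorem applies in particular to any algorithm which matches the size guarantee of Lopatatzidis and van der Gaag.

**Corollary 12.** *Consider deterministic algorithms, for the machine of Section 2, which always return a basis of at most $d$ triplets. For the constant $c$ of Theorem 11 and all sufficiently large $n$, each such algorithm takes more than $2^n/n^c$ steps on some starting set with $n$ variables and $k\le n^c$. The algorithm of Fig. 1 takes $O(n^42^n)$ steps on all such sets.*

**Proof.** On the starting sets of Theorem 11, such an algorithm returns one triplet, and $1\le k-\sqrt k$. It must therefore exceed the time bound. The upper bound follows from Theorem 6. □

## 6. Conclusions and further research

By saturating triplets against a table of elementary triplets, we obtained a basis which is contained in that of Lopatatzidis and van der Gaag and is never larger than the starting set. Its size bound of $n(n-1)2^{n-4}$ is the best possible in the worst case, for every $n\ge3$. Among deterministic algorithms which never exceed the size of their basis, the exponential term in its runtime is optimal up to a polynomial factor.

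These are worst-case results. Our table always takes exponential space, so the earlier algorithms may remain preferable for a few triplets over many variables. The basis of Theorem 6 also need not be of minimum size for an individual model. We leave open whether the term $d^2$ in Theorem 7 can be made linear in $d$, and whether Theorem 11 extends to randomised algorithms.
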